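# EXACT ASYMPTOTIC BAYES RISK FOR LOCATING THE MAXIMUM OF A SMOOTH GAUSSIAN FUNCTION

Claude

*Autonomous unpublished manuscript*

A function $f$ on $[-1,1]^d$ is drawn from a stationary Gaussian law of Matérn type with smoothness $\nu>2$. It is observed with normal errors at $n$ sequentially chosen points, and a point $T_n$ is then recommended. For fixed $d$, with the law, the error variance and $n$ known, we prove that the least attainable value of $E[\max f-f(T_n)]$ is asymptotic to $c\,n^{-(\nu-1)/\nu}$. We identify $c$ and construct an estimate attaining it. We also show that, for every estimate, the lower rate $n^{-(\nu-1)/(2\nu)}$ for the location holds along a subsequence at almost every $f$ whose maximum is not at a vertex.

*Key words and phrases.* Rate of convergence, global maximum, sequential design, Bayesian optimization.

## 1. Introduction

The sequential search for a maximum from noisy function values goes back to Kiefer and Wolfowitz (1952). For functions with $p$ bounded derivatives and a nondegenerate maximum, Fabian (1967) obtained the rate $n^{-(p-1)/(2p)}$. Chen (1988) and Polyak and Tsybakov (1990) showed that no design improves it. Belitser, Ghosal and van Zanten (2012) attain it for a global maximum by multistage designs, and Zhang et al. (2026) determine its dependence on the dimension under strong concavity. Under smoothness alone, the worst-case exponent deteriorates with the dimension and sequential designs do not help [Paquier, Tsybakov, Portier and Kalan (2026)].

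These lower bounds are minimax, and their unfavorable functions change with $n$. They do not say how well the maximum of a typical function can be located, nor which of the many designs with the right rate is best.

Both questions become precise when $f$ has a prior distribution, as in Kushner (1964) and Mockus (1975). This is the setting of Bayesian optimization, where the usual prior is a Matérn field, often with $\nu=5/2$. The optimal design solves a dynamic program that is in general intractable, and the theory for noisy observations has mainly bounded the loss accumulated during the experiment [Srinivas, Krause, Kakade and Seeger (2010)]. Cumulative bounds of order $n^{1/2}$, up to logarithms, were obtained by Scarlett (2018) for $d=1$ and by Iwazaki (2025) for $\nu$ large relative to $d$. They give a final loss of about $n^{-1/2}$. For Brownian motion that order is correct up to logarithms [Wang, Tan and Scarlett (2022)]. For twice differentiable Matérn fields we know of no earlier determination of the order of the optimal final loss.

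We shall find it, together with its constant. For $\nu>2$, every fixed $d$ and normal errors of variance $\sigma^2$,

$$\inf_T E[\max f-f(T_n)]\sim E\,v(f)\,(\sigma^2/n)^{(\nu-1)/\nu}. \tag{1.1}$$

Here $v(f)$ is the value of a convex, nonsequential design problem for estimating a gradient at one point. For $\nu=5/2$ the order is $n^{-3/5}$ in every dimension. The number $v(f)$ is also a lower bound at almost every individual $f$, much as the inverse Fisher information is in Le Cam's theorem on superefficiency. Finally, a design with cumulative loss of about $n^{1/2}$ cannot have a final loss much below $n^{-1/2}$, unless the maximum is at a vertex. Such designs therefore miss (1.1) by a power of $n$.

Section 2 gives the assumptions and defines $v$. Section 3 contains two lemmas. The main result is Theorem 4.1. Theorem 4.2 treats the location and the cumulative loss, and Remark 4.3 solves the design problem for $d=1$, $\nu=5/2$.

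Several ingredients are borrowed. Localizing first and refining afterward is the idea of the multistage estimates cited above, and our first stage is a successive elimination similar to that of Wang, Balakrishnan and Singh (2019). The total variation form of the design problem follows Elfving (1952). Designs for a derivative were studied by Erickson, Fabian and Mařík (1995) and, under Gaussian priors, by Müller, von Rohr and Trimpe (2021). Lemma 3.2 uses a form of the Kac–Rice formula [Adler and Taylor (2007)]. Conflicts between cumulative and final loss are known in other models [Bubeck, Munos and Stoltz (2011), Shamir (2013)].

## 2. Assumptions

CONDITION 2.1. The numbers $d\ge1$, $\nu>2$ and $\sigma>0$ are fixed. The function $f$ is the restriction to $I=[-1,1]^d$ of a centered Gaussian field with

$$Ef(x)f(y)=\int e^{\mathrm i\omega\cdot(x-y)}S(\omega)\,d\omega .$$

The density $S$ is even, and $S(\omega)(1+|\omega|)^{2\nu+d}$ is bounded away from $0$ and $\infty$. As $|\omega|\to\infty$, $S/S_0\to1$, where $S_0$ is continuous and positive on $R^d\setminus\{0\}$ and homogeneous of degree $-2\nu-d$. We set

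$$h=(\sigma^2/n)^{1/(2\nu)},\qquad \kappa_n=h^{\nu-1},\qquad S_h(\omega)=h^{-2\nu-d}S(\omega/h).$$

REMARK 2.2. Every Matérn field with $\nu>2$ qualifies, with arbitrary variance and length scales. Below, $c$ and $C$ are positive constants that may change from line to line. We have $S_h\le CS_0$, and $S_h/S_0\to1$ uniformly outside each neighborhood of $0$.

Let $m=\lfloor\nu\rfloor$. Fix $0<\alpha<\min(1,\nu-2)$, and then a noninteger $\beta\in(2+\alpha,\nu)$ so close to $\nu$ that

$$3\beta-2>2\nu,\qquad 2\beta+\alpha>2\nu. \tag{2.1}$$

Write $\|f\|$ for the norm in the Hölder space $C^\beta(I)$. By the theorems of Kolmogorov and Fernique,

$$P\{\|f\|>M\}\le Ce^{-cM^2}. \tag{2.2}$$

The reproducing kernel Hilbert space $\mathcal H$ of $f$ contains the restrictions of smooth compactly supported functions. Hence it contains all polynomials on $I$.

DEFINITION 2.3. An *estimate* $T$ consists of one procedure for each $n$. The $n$th procedure selects $X_1,\dots,X_n\in I$, observes $Y_j=f(X_j)+\sigma\varepsilon_j$, and returns $T_n\in I$. Each choice is a measurable function of the earlier observations and of an independent randomization. The $\varepsilon_j$ are independent standard normal variables, independent of $f$ and of the randomization. The final loss and the cumulative loss are

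$$\ell_n=\max f-f(T_n),\qquad \Lambda_n=\sum_{j=1}^n(\max f-f(X_j)).$$

The symbols $P$ and $E$ include integration over $f$, while $P_f$ and $E_f$ are conditional on $f$.

NOTATION 2.4. A *face* $F$ of $I$ is obtained by fixing some coordinates, possibly none or all, at $\pm1$ and letting the free coordinates range over $(-1,1)$. The cone $K_F$ consists of the $t\in R^d$ with $t_i\le0$ when coordinate $i$ is fixed at $1$, and $t_i\ge0$ when it is fixed at $-1$. For a matrix $A$, $A_F$ is its submatrix on the free coordinates.

Let $\chi$ be the point of global maximum of $f$, let $\Phi$ be the face containing it, and let $H=-(\nabla^2f(\chi))_\Phi$. Lemma 3.2 shows that, almost surely, $\chi$ is unique and $H$ is positive definite. Let $L$ be the $d\times d$ matrix obtained by bordering $(2H)^{-1/2}$ with zeros; at a vertex, $L=0$. Put

$$g_r=\inf\left\{\frac{f(\chi)-f(y)}{|y-\chi|^2}:\ y\in I,\ 0<|y-\chi|\le r\right\},\qquad g=\inf_r g_r .$$

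DEFINITION 2.5. Let $a$ be a finite $R^d$-valued measure with total variation $\|a\|$, taken in the Euclidean norm, and let $\hat a(\omega)=\int e^{\mathrm i\omega\cdot t}a(dt)$. For a real $d\times d$ matrix $B$ and $h\ge0$, define

$$J_h(B,a)=\|a\|^2+\int|\mathrm iB\omega-\hat a(\omega)|^2S_h(\omega)\,d\omega .$$

Then set

$$N_F(B)^2=\inf\{J_0(B,a):a\text{ is carried by }K_F\},\qquad v(f)=N_\Phi(L)^2. \tag{2.3}$$

REMARK 2.6. Let $\mathcal D$ denote the data of a sequential experiment with points $X_j$, including its randomization. The likelihood does not depend on the rule by which the points were chosen. Hence, given $\mathcal D$, $f$ is Gaussian with the covariance it would have if the points had been fixed in advance. Conditional variances are therefore least mean square errors of linear estimates for fixed points.

In particular, let $B$ and $x\in I$ be functions of $\mathcal D$, and put $t_j=(X_j-x)/h$. Considering the linear estimates $h^{-1}\sum a_jY_j$ and using $\sigma^2=nh^{2\nu}$, we get

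$$\operatorname{tr}\operatorname{Cov}(B\nabla f(x)\mid\mathcal D)=\kappa_n^2\min_{a_j\in R^d}\Big\{n\sum|a_j|^2+\int\Big|\mathrm iB\omega-\sum a_je^{\mathrm i\omega\cdot t_j}\Big|^2S_h\,d\omega\Big\}. \tag{2.4}$$

REMARK 2.7. Fix a sequence in $I$ that visits each point of a countable dense set infinitely often. Observations along the whole sequence determine $f$ almost surely. By martingale convergence, every measurable function of $f$ with values in a Euclidean space can be estimated consistently from the first $\lfloor\sqrt n\rfloor$ of them. We call these the *auxiliary observations*.

## 3. Two lemmas

The first lemma shows that the limiting design problem can be solved approximately with finitely many points.

LEMMA 3.1. *Let $F$ be a face.*

(a) *$N_F$ is a norm on the $d\times d$ matrices.*

(b) *The infimum in* (2.3) *is unchanged if $a$ is required to have finite support.*

(c) *If $h_k\to0$, $B_k\to B$ and the $a_k$ are carried by $K_F$, then $\liminf J_{h_k}(B_k,a_k)\ge N_F(B)^2$.*

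PROOF. Fix a finite set $\Gamma\subset K_F$ on which polynomials of degree at most $m$ are determined by their values. The moments up to order $m$ of a measure on $\Gamma$ can be prescribed freely.

(a) Choose $a$ on $\Gamma$ with $\int q\,da=B\nabla q(0)$ for all polynomials $q$ of degree at most $m$. Then $|\mathrm iB\omega-\hat a|\le C\min(|\omega|^{m+1},|\omega|)$, so $N_F(B)<\infty$. Homogeneity and the triangle inequality pass from $J_0^{1/2}$ to $N_F$. If $J_0(B,a_k)\to0$, then $\hat a_k\to0$ uniformly, and Fatou's lemma gives $B=0$.

(b) Let $J_0(B,a)<\infty$. Put $u=\mathrm iB\omega-\hat a$ and $s=\nu+d/2$, so that $|\omega|^{-s}u\in L^2$. Take a smooth compactly supported $\phi$ with $0\le\phi\le1$ and $\phi=1$ near $0$. Write $\phi(t)=\int\psi(\zeta)e^{-\mathrm i\zeta\cdot t}d\zeta$, where $\psi$ is a Schwartz function, and set $a_R=\phi(\cdot/R)a$. Since $\int\psi=1$ and $\int\zeta\psi(\zeta)\,d\zeta=0$,

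$$u_R(\omega):=\mathrm iB\omega-\hat a_R(\omega)=\int\psi(\zeta)\,u(\omega-\zeta/R)\,d\zeta .$$

Let $W_R(\omega)=(R^{-1}+|\omega|)^{-s}$. We claim that, as $R\to\infty$, for every multi-index $\gamma$,

$$\|W_R(u_R-u)\|_{L^2}\to0,\qquad R^{\nu-|\gamma|}\sup_{|\omega|\le1/R}|\partial^\gamma u_R(\omega)|\to0. \tag{3.1}$$

For an arbitrary function $u$, with $u_R$ defined by the integral above, both quantities are at most $C\||\omega|^{-s}u\|_{L^2}$, uniformly in $R$. For the first, use Minkowski's inequality and $W_R(\omega)\le(1+|\zeta|)^sW_R(\omega-\zeta/R)$. For the second, apply the Cauchy–Schwarz inequality to

$$\partial^\gamma u_R(\omega)=R^{d+|\gamma|}\int(\partial^\gamma\psi)(R(\omega-\omega'))\,u(\omega')\,d\omega' .$$

If $u$ is smooth with compact support avoiding $0$, both quantities tend to zero, by the rapid decay of $\psi$. Such functions are dense, and (3.1) follows.

Choose $b_R$ on $R\Gamma$ so that $\hat b_R$ and $u_R$ have the same derivatives at $0$ up to order $m$. By (3.1), this is possible with $\|b_R\|=o(R^{-\nu})$. For $|\omega|\le1/R$, Taylor's formula and (3.1) give

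$$|u_R-\hat b_R|\le o(R^{m+1-\nu})|\omega|^{m+1}.$$

The integral of $|u_R-\hat b_R|^2S_0$ over this ball is therefore $o(1)$. Outside the ball we have $S_0\le CW_R^2$, and the integral of $|\hat b_R|^2S_0$ is $o(1)$. Thus

$$\limsup_{R\to\infty} J_0(B,a_R+b_R)\le J_0(B,a).$$

It remains to discretize the compactly supported measure $a_R+b_R$. Partition its support into small sets and move the mass of each set to one of its points. This does not increase the total variation. Restore the moments up to order $m$ by a measure on $\Gamma$, whose norm tends to zero with the mesh. The resulting change in the Fourier transform tends to zero pointwise and is bounded by $C\min(1,|\omega|^{m+1})$. Dominated convergence proves (b).

(c) Passing to a subsequence, we may assume that $J_{h_k}(B_k,a_k)$ has a finite limit and that $a_k$ converges vaguely to a measure $a$ on $K_F$. Then $\|a\|\le\liminf\|a_k\|$. By the Riemann–Lebesgue lemma, $\hat a_k\to\hat a$ weakly in $L^2$ of every compact annulus about $0$. On such an annulus $S_{h_k}\to S_0$ uniformly. Lower semicontinuity of the norm, followed by an exhaustion by annuli, gives $J_0(B,a)\le\lim J_{h_k}(B_k,a_k)$. □

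The Bayes risk also receives contributions from functions with a nearly degenerate maximum or with several nearly equal peaks. The second lemma controls these. For $w=2^{-k}$, $k\ge0$, the *cells* of side $w$ are the closed cubes of the regular subdivision of $I$.

LEMMA 3.2. *Almost surely, $\chi$ is unique, $H$ is positive definite, and $\partial_if(\chi)\ne0$ for every fixed coordinate $i$ of $\Phi$. For $r>0$ and $0<t\le1/3$,*

$$P\{g_r\le t\}\le C(\log(1/t))^C\,t\,(t+r^\alpha). \tag{3.2}$$

*In particular, $g>0$ almost surely and $E|L|^3<\infty$.*

*Let $\mathcal N$ be the number of cells of side $w$ that meet $\{f\ge\max f-\delta\}$ and lie at distance at least $r$ from $\chi$. If $M\ge1$, $r\ge w$ and $\delta\le M^3w^2$, then*

$$E[\mathcal N;\ \|f\|\le M]\le CM^C\frac{\delta}{rw}. \tag{3.3}$$

PROOF. Since polynomials belong to $\mathcal H$, we may write, in distribution,

$$f(y)=f_0(y)+Z\cdot y+\tfrac12y^{\mathsf T}A'y .$$

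Here the entries of $Z$ and the upper triangular entries of the symmetric matrix $A'$ are independent $N(0,\tau^2)$ variables, and $f_0$ is an independent Gaussian field with paths in $C^\beta$. Indeed, for small $\tau>0$, the covariance of $f$ minus that of the polynomial is nonnegative definite. The maximum of $f$ is a convex function of $Z$, and every maximizer is a subgradient of that function. Hence $\chi$ is almost surely unique.

Fix a face $F$. For $x\in F$, a vector $b$ supported on the fixed coordinates, and a symmetric matrix $A$, let $f_{x,b,A}$ be the function of the displayed form whose gradient at $x$ is $b$ and whose Hessian at $x$ is $A$. For given $f_0$ and $A'$, the map

$$(x,b)\mapsto Z=b-\nabla f_0(x)-A'x$$

is continuously differentiable, with Jacobian $|\det(\nabla^2f_0(x)+A')_F|$. Apply the area formula, bound the density of $(Z,A')$ by a constant, and substitute $A=A'+\nabla^2f_0(x)$. For measurable $\Psi\ge0$ this gives

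$$E[\Psi(\chi,f);\ \chi\in F]\le C\,E\int_F\iint|\det A_F|\,\Psi(x,f_{x,b,A})\,1\{x\text{ maximizes }f_{x,b,A}\}\,db\,dA\,dx. \tag{3.4}$$

Empty determinants equal $1$, and zero-dimensional integrals are evaluations. Formula (3.4) shows that $\det H=0$ has probability zero, and so does $\partial_if(\chi)=0$ for a fixed coordinate $i$.

We use two further observations. The condition $\|f\|\le M$ confines $b$ and $A$ to balls of radius $CM$. Adding $2u$ times the identity to $A$ adds $u|y-x|^2$ and a constant to $f_{x,b,A}(y)$. We call a line of matrices in this direction a *scalar line*.

To prove (3.2), take $\Psi=1\{g_r\le t,\ \|f\|\le M\}$. On each scalar line the condition $0\le g_r\le t$, with $g_r$ computed at $x$, defines a set of length at most $Ct$. Hence the part of (3.4) in which $|b_i|\le C_0Mr$ for some fixed coordinate $i$ is at most $CM^Ct\min(r,1)$.

Consider the remaining part, with $C_0$ large. Let $y\in I$ satisfy $|y-x|\le r$, and let $y'$ be its projection on the closure of $F$. All outward derivatives in the fixed coordinates are at least $r$ on the segment from $y$ to $y'$. With $\lambda\ge0$ the least eigenvalue of $-A_F$, we obtain

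$$f(x)-f(y)\ge|y-y'|^2+(\lambda/2-CMr^\alpha)|y'-x|^2 .$$

So $g_r\le t$ is impossible at a vertex, and on other faces it forces $\lambda\le2t+CMr^\alpha$. Then $|\det A_F|\le CM^C(t+r^\alpha)$. Combining the two parts,

$$P\{g_r\le t,\ \|f\|\le M\}\le CM^Ct(t+r^\alpha).$$

Take $M=\log(1/t)$ and use (2.2) to get (3.2). Away from the vertices, $g_r\le\lambda/2=1/(4|L|^2)$, where $|L|$ is the operator norm. Letting $r\to0$ in (3.2) therefore gives $E|L|^3<\infty$.

To prove (3.3), fix $f_0$, $x$, $b$ and a cell $Q$ with center $y_Q$, at distance $\rho\ge r$ from $x$. Call coordinate $i$ *inner* if $Q$ does not meet $\{y_i=\pm1\}$, and let $k$ be the number of inner coordinates. We bound the measure of the matrices $A$ for which $f=f_{x,b,A}$ is maximized at $x$, satisfies $\|f\|\le M$, and has $f(y)\ge f(x)-\delta$ for some $y\in Q$.

For inner $i$, comparison of $f(y\pm we_i)$ with $f(x)$ gives $w|\partial_if(y)|\le\delta+CMw^2$. Hence

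$$|\partial_if(y_Q)|\le CM^3w\qquad(i\text{ inner}). \tag{3.5}$$

Put $z=y_Q-x$. Then $\nabla f(y_Q)$ equals $Az$ plus a vector not depending on $A$. The vectors supported on the inner coordinates and orthogonal to $z$ form a space of dimension at least $k-1$. Choose an orthonormal basis of $R^d$ containing $z/|z|$ and a basis of this space. In that basis, (3.5) confines at least $k-1$ off-diagonal entries of $A$ to intervals of length $CM^3w/\rho$.

These entries are constant along scalar lines. Along such a line, $\max_Qf-f(x)$ increases at a rate of at least $c\rho^2$, and it must lie in $[-\delta,0]$. The measure in question is thus at most

$$CM^C(w/\rho)^{k-1}\delta/\rho^2 .$$

At most $C(\rho/w)^k$ cells with $k$ inner coordinates have distance in $[\rho,2\rho]$ from $x$. Their contribution to (3.4) is at most $CM^C\delta/(\rho w)$. Summation over $\rho=r,2r,4r,\dots$ proves (3.3). □

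By Lemma 3.2 and Taylor's formula, almost surely,

$$f(\chi)-f(y)=(1+o(1))\,|L\nabla f(y)|^2\qquad\text{as }y\to\chi\text{ within }\Phi. \tag{3.6}$$

Also, for $y\in I$ close enough to $\chi$, projecting $y$ on $\Phi$ does not decrease $f$.

## 4. The results

THEOREM 4.1. *Under Condition* 2.1, *$0<Ev(f)<\infty$, and the following statements hold, with $\pi$ ranging over the bounded nonnegative measurable functions of $f$.*

(a) *Every estimate satisfies*

$$\liminf_n\kappa_n^{-2}E[\pi(f)\ell_n]\ge E[\pi(f)v(f)] \tag{4.1}$$

*and*

$$\limsup_n\kappa_n^{-2}E_f\ell_n\ge v(f)\quad\text{for almost every }f. \tag{4.2}$$

(b) *There is an estimate such that $\kappa_n^{-2}E[\pi(f)\ell_n]\to E[\pi(f)v(f)]$ for every $\pi$.*

*In particular,* (1.1) *holds.*

PROOF. Lemmas 3.1(a) and 3.2 give $Ev<\infty$, and $v>0$ unless $\chi$ is a vertex. The polynomial component of $f$ in the proof of Lemma 3.2 has full support, so $\chi$ is interior with positive probability. Hence $Ev>0$.

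*The lower bound.* Adjoin the auxiliary observations to the data of the estimate, and call the result $\mathcal D$. By Remark 2.7 there are functions $\hat\Phi$, $\hat L$, $\hat\pi$ of $\mathcal D$ such that $P\{\hat\Phi\ne\Phi\}\to0$, and $\hat L\to L$ and $\hat\pi\to\pi(f)$ in probability. We may take $0\le\hat\pi\le\sup\pi$, and we may let the columns of $\hat L$ vanish on the fixed coordinates of $\hat\Phi$. Let $T'$ be the projection of $T_n$ on the closure of $\hat\Phi$, and put

$$\xi_n=\kappa_n^{-1}\hat L\nabla f(T'),\qquad v_n=\operatorname{tr}\operatorname{Cov}(\xi_n\mid\mathcal D).$$

All the points $(X_j-T')/h$ lie in $K_{\hat\Phi}$. There are at most $n+\sqrt n$ observations, so in (2.4) we have $n\sum|a_j|^2\ge(1-o(1))(\sum|a_j|)^2$. Lemma 3.1(c), applied along almost surely convergent subsequences, gives

$$v_n\ge v(f)-o_P(1). \tag{4.3}$$

Fix $M>0$. If $\ell_n\le M\kappa_n^2$, then $|T_n-\chi|^2\le M\kappa_n^2/g$, which tends to zero. By (3.6) and the sentence following it,

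$$\min(\ell_n/\kappa_n^2,M)\ge\min(|\xi_n|^2,M)-o_P(1). \tag{4.4}$$

Given $\mathcal D$, the vector $\xi_n$ is normal. By Anderson's (1955) inequality, centering it does not increase the expectation of $\min(|\xi_n|^2,M)$. Neither does shrinking the centered vector until its covariance has a prescribed trace $u\le v_n$. The fourth moment of its length is then at most $3u^2$. Since $\min(x,M)\ge x-x^2/(4M)$,

$$E[\min(|\xi_n|^2,M)\mid\mathcal D]\ge\psi_M(v_n),\qquad\psi_M(x)=\max_{0\le u\le x}(u-u^2/M).$$

The function $\psi_M$ is bounded, continuous and nondecreasing. Multiply by $\hat\pi$ and use (4.3) and (4.4) to obtain

$$\liminf_nE[\pi(f)\min(\ell_n/\kappa_n^2,M)]\ge E[\pi(f)\psi_M(v(f))]. \tag{4.5}$$

As $M\to\infty$, $\psi_M(x)\uparrow x$, and (4.1) follows. By the reverse Fatou lemma and the arbitrariness of $\pi$, (4.5) also implies

$$\limsup_nE_f\min(\ell_n/\kappa_n^2,M)\ge\psi_M(v(f))$$

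almost surely. This gives (4.2).

*The design.* Fix $0<\eta<1/4$. Let $L'$ be a function of $f$ with finitely many values, approximating $L$ to an accuracy specified below. For each value $(F,B)$ of $(\Phi,L')$, choose by Lemma 3.1(b) a finitely supported measure $a^{F,B}$ on $K_F$ with

$$J_0(B,a^{F,B})\le N_F(B)^2+\eta .$$

By the *nodes* of a cube we mean its regular grid of $(m+1)^d$ points. Interpolation is by polynomials of degree at most $m$ in each variable. The procedure has three stages.

STAGE 1. Begin with $w=1$ and all cells active. On each active cell, average $\lceil w^{-2\beta}\rceil$ observations at every node and interpolate the averages. Let $x_w$ be a point at which the largest value of these interpolants is attained. Put $\delta_w=w^\beta\log^2n$, and keep the cells whose interpolant comes within $2\delta_w$ of that largest value. Then act as follows.

- If more than $nw^{2\beta}/\log^2n$ cells are kept, *abandon* the search and return $T_n=x_w$.
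- Otherwise, if $w<2h$, set $\hat x=x_w$ and $\delta_*=\delta_w$, and go to Stage 2.
- Otherwise, halve $w$, make the subcells of the kept cells active, and repeat.

This stage uses $O(n/\log n)$ observations.

STAGE 2. Use the auxiliary observations to estimate $(\Phi,L')$ by one of its possible values $(\hat\Phi,\hat L)$, with error probability tending to zero. Let $r_0=h/\log n$ and $U=\{y\in I:|y-\hat x|\le r_0\}$. Choose a cube of side $h$ that contains $U$ and lies in $I$. Take $\lfloor\eta n/(m+1)^d\rfloor$ observations at each of its nodes.

STAGE 3. Let $x'$ be the projection of $\hat x$ on the closure of $\hat\Phi$. Write $a=a^{\hat\Phi,\hat L}$, with nonzero masses $a_j$ at points $t_j$. If all $x'+ht_j$ lie in $I$, take

$$n_j=\lceil(1-2\eta)n|a_j|/\|a\|\rceil$$

observations at $x'+ht_j$. Otherwise take none.

For large $n$ the total is less than $n$; the remaining observations are ignored. Let $\mathcal D$ denote the data of the three stages, let $\mu_n=E[f\mid\mathcal D]$, and return a maximizer $T_n$ of $\mu_n$ on $U$.

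*The posterior error.* Suppose that the search is not abandoned. Given $\mathcal D$, the field $e=f-\mu_n$ is centered Gaussian. For $y\in U$ and $|\gamma|\in\{1,2\}$, estimate $\partial^\gamma f(y)$ by the corresponding derivative of the interpolant at the nodes of Stage 2. After the rescaling used in (2.4), the spectral residual of this estimate is at most $C\min(|\omega|^{m+1},|\omega|^2)$. Its square is integrable against $S_0$ because $2<\nu<m+1$. Remark 2.6 gives

$$\operatorname{Var}(\partial^\gamma e(y)\mid\mathcal D)\le C_\eta h^{2\nu-2|\gamma|}.$$

Thus $\nabla e/\kappa_n$ has bounded variance on $U$, and its increments have standard deviation at most $C_\eta|y-y'|/h$. Put $G_n=\kappa_n^{-1}\sup_U|\nabla e|$. Gaussian chaining shows that, for every $k\ge1$,

$$E[G_n^k\mid\mathcal D]\le C_{k,\eta},\qquad E\Big[\sup_{y,y'\in U}|\nabla e(y)-\nabla e(y')|\ \Big|\ \mathcal D\Big]\le C_\eta\frac{\kappa_n}{\log n}. \tag{4.6}$$

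Set $G_n=0$ if the search is abandoned. The constants in (4.6) do not depend on $L'$. Since $E|L|^3<\infty$, we can now choose $L'$ so that

$$(E|L-L'|^3)^{1/3}\,(1+C_{6,\eta}^{1/6})\le\eta. \tag{4.7}$$

*The exceptional events.* Let $\Omega_n$ be the event that $\|f\|\le\log n$ and that every average taken in Stage 1 at side $w$ has error at most $w^\beta\log n$. Then $P(\Omega_n^c)\le Cne^{-c\log^2n}$. Since $\ell_n\le2\|f\|$, the event $\Omega_n^c$ contributes $o(\kappa_n^2)$ to $E\ell_n$.

On $\Omega_n$, for large $n$, every interpolant of Stage 1 is within $\delta_w$ of $f$ on its cell. By induction, a cell containing $\chi$ is always kept. Consequently $f(x_w)\ge\max f-2\delta_w$, and every kept cell meets $\{f\ge\max f-4\delta_w\}$.

Let $\theta=(\nu-\beta)/d$ and $r=wh^{-\theta}$. At most $Ch^{-(\nu-\beta)}$ cells lie within distance $r$ of $\chi$. For large $n$ this is less than half the threshold for abandoning, which is at least $\sigma^2h^{-2(\nu-\beta)}/\log^2n$. By (3.3) with $M=\log n$ and Markov's inequality,

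$$P\{\Omega_n,\text{ abandonment at side }w\}\le(\log n)^C\frac{h^\theta}{n\,w^{\beta+2}}. \tag{4.8}$$

The loss on this event is at most $2\delta_w$. There are $O(\log n)$ sides $w$, all at least $h$. Abandonment therefore contributes at most

$$(\log n)^C\frac{h^\theta}{nh^2}=o(\kappa_n^2).$$

The probabilities (4.8) also have sum tending to zero, since $\beta+2<2\nu$.

Next suppose that $\Omega_n$ holds, the search is not abandoned, and $|\hat x-\chi|>r_0/2$. Then $g_{2r}\le2\delta_*/r^2$ for some $r=2^jr_0/2\le2\sqrt d$, $j\ge0$. By (3.2), this has probability at most

$$(\log n)^C(h^{2\beta-4}+h^{\beta-2+\alpha}).$$

Since $\mu_n(T_n)\ge\mu_n(\hat x)$, the loss is at most $2\delta_*+h^\nu G_n$. By (4.6), the part of this event where $G_n>h^{\beta-\nu}$ contributes less than any power of $h$. On the rest the loss is at most $3\delta_*$, and the contribution is at most

$$(\log n)^C(h^{3\beta-4}+h^{2\beta-2+\alpha})=o(\kappa_n^2),$$

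by (2.1).

Let $A_n$ be the event that the search is not abandoned and $|\hat x-\chi|\le r_0/2$. We have shown that

$$P(A_n)\to1,\qquad E[\ell_n;A_n^c]=o(\kappa_n^2). \tag{4.9}$$

*The main term.* On $A_n$ we have $\chi\in U$, and so $\mu_n(T_n)\ge\mu_n(\chi)$. Hence

$$g_h|T_n-\chi|^2\le\ell_n\le e(\chi)-e(T_n)\le\kappa_nG_n|T_n-\chi|. \tag{4.10}$$

It follows that

$$\ell_n/\kappa_n^2\le(1+G_n^2)\min(1/g_h,1/\kappa_n).$$

For $t\ge\kappa_n$ we have $h^\alpha\le t^{\alpha/(\nu-1)}$. By (3.2), the variables $\min(1/g_h,1/\kappa_n)$ are therefore bounded in $L^{1+c}$ for some $c>0$. Hölder's inequality and (4.6) show that the sequence $1_{A_n}\ell_n/\kappa_n^2$ is uniformly integrable.

Let $A_n'$ be the part of $A_n$ on which $(\hat\Phi,\hat L)=(\Phi,L')$ and all the points of Stage 3 lie in $I$. Since $\Phi$ is relatively open and the $t_j$ lie in $K_\Phi$, we have $P(A_n')\to1$. On $A_n'$, $x'\in U$.

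By (4.10), $|T_n-\chi|=O_P(\kappa_n)=o_P(r_0)$. With probability tending to one, $T_n$ is thus a local maximizer of $\mu_n$ in $I$. With probability tending to one, the derivatives of $\mu_n$ in the fixed coordinates also have, throughout $U$, the signs of those of $f$ at $\chi$. Then $T_n\in\Phi$ and $L\nabla\mu_n(T_n)=0$, so that $L\nabla f(T_n)=L\nabla e(T_n)$. Put $\zeta_n=\nabla e(x')/\kappa_n$. By (3.6) and (4.6),

$$1_{A_n}\ell_n/\kappa_n^2=1_{A_n'}|L\zeta_n|^2+o_P(1).$$

Uniform integrability, (4.9), Hölder's inequality and (4.7) now give

$$\limsup_n\big(\kappa_n^{-2}E\ell_n\big)^{1/2}\le\eta+\limsup_n\big(E[|\hat L\zeta_n|^2;A_n']\big)^{1/2}. \tag{4.11}$$

Enlarge $A_n'$ to the event that Stage 3 is reached and all its points lie in $I$. This event is determined by $\mathcal D$. On it, apply (2.4) with the coefficient $a_j/n_j$ for each Stage 3 observation at $x'+ht_j$, and zero for all other observations. Since $n\sum|a_j|^2/n_j\le\|a\|^2/(1-2\eta)$,

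$$E[|\hat L\zeta_n|^2\mid\mathcal D]\le(1-2\eta)^{-1}J_h(\hat L,a^{\hat\Phi,\hat L}).$$

For each of the finitely many pairs $(F,B)$, $J_h(B,a^{F,B})\to J_0(B,a^{F,B})$ by dominated convergence. The right side of (4.11) is therefore at most

$$\eta+\left(\frac{EN_\Phi(L')^2+\eta}{1-2\eta}\right)^{1/2}.$$

By (4.7) and Lemma 3.1(a), this tends to $(Ev)^{1/2}$ as $\eta\to0$.

Letting $\eta$ decrease slowly enough with $n$, we obtain an estimate with $\limsup\kappa_n^{-2}E\ell_n\le Ev$. Apply (4.1) to it, with $\pi$ and with $\sup\pi-\pi$. This proves (b). Since an estimate may use an arbitrary procedure for each $n$, (a) and (b) with $\pi=1$ give (1.1). □

The next theorem carries Chen's (1988) lower rate from unfavorable sequences of functions to almost every function. It also shows that a small final loss requires a large cumulative loss.

THEOREM 4.2. *Assume Condition* 2.1, *and let $V$ be the set of $f$ whose maximum is not at a vertex of $I$. For every $\eta>0$ there is a $c>0$ such that, for all large $n$ and every estimate,*

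$$P\{f\in V,\ |T_n-\chi|\le c\kappa_n\}\le\eta, \tag{4.12}$$

$$P\{f\in V,\ \ell_n(1+\Lambda_n)\le c\}\le\eta. \tag{4.13}$$

*For every estimate and almost every $f\in V$,*

$$\lim_{c\downarrow0}\limsup_nP_f\{|T_n-\chi|>c\kappa_n\}=1. \tag{4.14}$$

*The estimate of Theorem* 4.1(b) *satisfies $|T_n-\chi|=O_P(\kappa_n)$.*

PROOF. If $f\in V$, then $\partial_if(\chi)=0$ for some $i$. Hence

$$\min_i|\partial_if(T_n)|\le C\|f\|\,|T_n-\chi|. \tag{4.15}$$

Apply (2.4) and Lemma 3.1(a), (c), with $F$ the interior of $I$. For large $n$, whatever the estimate, each $\partial_if(T_n)$ is conditionally normal with standard deviation at least a constant multiple of $\kappa_n$. The probability in (4.12) is therefore at most $P\{\|f\|>M\}+CMc$. Choosing first $M$ and then $c$ proves (4.12). Fatou's lemma, followed by $c\downarrow0$, gives (4.14).

For (4.13), let $\bar X$ be the mean of the design points, and put $W=1+\sum|X_j-\bar X|^2$. The affine function $u(y)=y_i-\bar X_i$ has norm at most $C$ in $\mathcal H$. Regard the design points and $x=T_n$ as fixed. For any coefficients $c_j$,

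$$1=\partial_iu(x)\le\|u\|_{\mathcal H}\Big(E\big[\partial_if(x)-\textstyle\sum c_jf(X_j)\big]^2\Big)^{1/2}+\Big(W\sum c_j^2\Big)^{1/2}.$$

By Remark 2.6, $\operatorname{Var}(\partial_if(T_n)\mid\mathcal D)\ge1/(CW)$. Thus, for $s>0$,

$$P\{W\min_i|\partial_if(T_n)|^2\le s\}\le C\sqrt s .$$

On the other hand, $W\le1+\Lambda_n/g$ and $|T_n-\chi|^2\le\ell_n/g$. By (4.15), on $V$,

$$W\min_i|\partial_if(T_n)|^2\le C\|f\|^2g^{-1}(1+g^{-1})\,\ell_n(1+\Lambda_n).$$

The coefficient on the right is an almost surely finite function of $f$ alone, and (4.13) follows. The last assertion follows from $|T_n-\chi|^2\le\ell_n/g$. □

REMARK 4.3. The design problem can be solved explicitly when $d=1$ and $\nu=5/2$. Write $S_0(\omega)=A/(2\pi\omega^6)$. A dilation shows that $N_F(1)^2=c_*A^{2/5}$ for $F=(-1,1)$, with an absolute constant $c_*$. Then (1.1) reads

$$\inf_TE\ell_n\sim\frac{c_*A^{2/5}}2\,E\left[\frac{1\{|\chi|<1\}}{|f''(\chi)|}\right]\left(\frac{\sigma^2}n\right)^{3/5}.$$

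To find $c_*$, take $A=1$. We use a self-similar spline of the kind familiar from Fuller's problem in optimal control. Let $q\in(0,1)$ solve $q+q^{-1}=1+\sqrt3$, and put

$$p(s)=1-c_1\Big[(1+q^2)s^2-\tfrac13(5+2q^2-q^4)s^3+s^4-\tfrac15(1+q^4)s^5\Big],$$

with $c_1$ chosen so that $p(1)=-1$. Direct calculation shows that $p$ decreases on $[0,1]$ and that $p^{(k)}(1)=-q^kp^{(k)}(0)$ for $0\le k\le4$.

Define an odd function $\varphi$ by

$$\varphi(t)=p(t-t_1)-c_2(t-t_1)^5\quad\text{on }[0,t_1],$$

$$\varphi(t)=(-1)^{k-1}p(q^{k-1}(t-t_k))\quad\text{on }[t_k,t_{k+1}],\qquad t_{k+1}=t_k+q^{1-k}.$$

Here $t_1\approx0.265$ and $c_2\approx163.2$ solve $\varphi(0)=\varphi''(0)=0$. The function $\varphi$ increases on $[0,t_1]$, so $|\varphi|\le1$, with equality at the points $\pm t_k$. Moreover $\varphi'''\in L^2$, and $\varphi^{(6)}=\mu+c_3\delta_0'$. Here $c_3>0$, $\delta_0'$ is the derivative of the unit mass at $0$, and $\mu$ is a finite measure on the points $\pm t_k$ having the sign of $\varphi$. Dilate $\varphi$ so that $\|\mu\|=1$, keeping the same notation.

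If $a$ has finite support and $J_0(1,a)<\infty$, Taylor's formula gives $\varphi'(0)-\int\varphi\,da=\int k_a\varphi'''$ for a kernel $k_a$. By Plancherel's theorem, $\int k_a^2$ is the integral in $J_0(1,a)$. Hence

$$\varphi'(0)^2\le J_0(1,a)\Big(1+\int(\varphi''')^2\Big).$$

Integration by parts gives $c_3\varphi'(0)=1+\int(\varphi''')^2$. Equality therefore holds for $a=\mu/c_3$, whose kernel is $\varphi'''/c_3$. By Lemma 3.1(b), $c_*=\varphi'(0)/c_3\approx0.397$.

The optimal measure puts about $98.7\%$ of the observations at distance $2.21h$ on the two sides of the preliminary estimate. Nearly all the rest go at distance $10.5h$, and the later gaps grow by the factor $1/q$. The best symmetric two-point difference, the rule underlying the Kiefer–Wolfowitz procedure, has value $\min_t(t^{-2}+t^3/40)\approx0.448$.

REMARK 4.4. Because $\pi$ is arbitrary, the estimate of Theorem 4.1(b) also attains the optimal coefficient of $\kappa_n^2$ for every prior with a bounded density relative to the Gaussian law. Examples are the Gaussian law conditioned on an interior maximum, or on concavity of $f$. The results are asymptotic in $n$ for fixed $d$, and the estimate uses $S$, $\sigma$ and $n$. They do not cover $\nu\le2$ or nonnormal errors.
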